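# THE MODEL ORDER OF NONNEGATIVE RISK MINIMIZERS IN REPRODUCING KERNEL HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many kernel centers are needed, in the worst case, to approximate the minimizer of a regularized convex Lipschitz risk over the nonnegative functions of a Reproducing Kernel Hilbert Space (RKHS). The error $\epsilon$ is measured in RKHS norm, and nonnegativity is imposed on $\mathbb R^d$ or on any closed set containing $[-1,1]^d$. Without the constraint, $O(\epsilon^{-2})$ centers suffice. With it, the number for the unit-bandwidth Gaussian kernel is $\exp\{(2+o(1))\sqrt{d\log(1/\epsilon)}\}$ when $\log d\ll\log(1/\epsilon)\ll d$. The lower bound allows arbitrary centers and signed weights and uses only $O(d)$ data points, so this kernel has no approximate representer theorem of polynomial size. For every Matérn kernel the number, maximized over $d$, is $\epsilon^{-(2+2\sqrt2)+o(1)}$, and $O(\epsilon^{-8})$ centers suffice if the approximation must itself be nonnegative. One exchange algorithm attains all the upper bounds, given an oracle that finds violated constraints.

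## 1. INTRODUCTION

Intensities of point processes and probability densities are nonnegative, and kernel estimators of them must respect this [2, 3]. Chakraborty, Rajawat and Koppel [1] pose the task as strongly convex risk minimization over the nonnegative cone of an RKHS, and ask how accuracy trades against *model order*, the number of kernel centers kept. We study the limits of this tradeoff: how large must a kernel expansion be to approximate the solution, whichever algorithm produces it?

Without the constraint the answer is classical. The Representer Theorem [4] gives one center per sample, and Maurey's sampling argument [5] gives $O(\epsilon^{-2})$ centers for error $\epsilon$ in any dimension. Nonnegativity adds a constraint at every point of the domain, and each active constraint may contribute a center.

Existing methods either change the model or discretize the domain. The method of [1] exponentiates an expansion, as in [3], and compresses it as in [6]. Its model order is bounded by a covering number $O(1/\epsilon)^d$, where $\epsilon$ is the compression budget. Positive semidefinite (PSD) models [7, 8] recover a representer theorem by optimizing over sums of squares with a different regularizer. The methods of [9, 10] keep the original problem and use a covering or a grid, and [9] notes the resulting curse of dimensionality. We know of no earlier lower bound showing that nonnegativity forces large expansions in high dimension.

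We show that the answer depends sharply on the tail of the kernel. We analyze an exchange algorithm (Sec. 3) and prove matching lower bounds (Sec. 4). For the Gaussian kernel and $\log d\ll\log(1/\epsilon)\ll d$, the logarithm of the model order is asymptotic to $2\sqrt{d\log(1/\epsilon)}$. For kernels with tail $\exp(-cr^\alpha)$, $\alpha<2$, and a Bernstein exponent, which include all Matérn kernels, the model order is polynomial in $1/\epsilon$ uniformly in $d$, and we find the exponent. All proofs are in the appendices.

## 2. PROBLEM FORMULATION

Let $\mathcal H$ be the RKHS on $\mathbb R^d$ of a radial kernel
$$\kappa(x,x')=\phi(\|x-x'\|^2),\qquad \phi=e^{-\psi},\qquad k(r):=\phi(r^2).$$
Fix a closed domain $\mathcal X$ and let $\mathcal H_+=\{f\in\mathcal H: f\ge0\text{ on }\mathcal X\}$. For a loss $\ell$ and a distribution $\mathbb P$ of inputs $x$ and labels $y$, consider
$$f^\star=\arg\min_{f\in\mathcal H_+}R(f),\qquad R(f)=\mathbb E[\ell(f(x),y)]+\tfrac12\|f\|^2. \tag{1}$$
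The loss is convex and 1-Lipschitz. A Lipschitz constant $G$ and a regularizer $\frac\lambda2\|f\|^2$ reduce to this case on replacing $\epsilon$ by $\lambda\epsilon/G$.

Let $\Sigma_M$ be the set of expansions $\sum_{i\le M}w_i\kappa(v_i,\cdot)$ with arbitrary centers $v_i\in\mathbb R^d$ and real weights. Define $M(d,\epsilon)$ as the least $M$ such that every problem (1) admits $f\in\Sigma_M$ with $\|f-f^\star\|\le\epsilon$. Define $M_+(d,\epsilon)\ge M(d,\epsilon)$ in the same way, with $f\in\Sigma_M\cap\mathcal H_+$. None of our bounds depends on $\mathcal X$.

**Example 1.** *Kernels.* We take $\psi$ to be a Bernstein function, meaning that $\psi\geq0$ and $\psi'$ is completely monotone. The Gaussian kernel has $\psi(s)=s/2$, and the kernel $\exp(-r^\alpha)$ has $\psi(s)=s^{\alpha/2}$. The Matérn kernel $k(r)\propto r^\nu K_\nu(r)$, $\nu>0$, has a Bernstein exponent by [18], and satisfies
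$$k(r)\asymp(1+r)^{\nu-1/2}e^{-r},\qquad r\ge0. \tag{2}$$

**Remark 1.** (Projection) Suppose $g=\sum_iw_i\kappa(v_i,\cdot)$ with $\sum_i|w_i|\le1$. Take $\ell(u,y)=-yu$, and let $\mathbb P$ put mass $|w_i|$ on $(v_i,\operatorname{sign}w_i)$ and the rest on $(0,0)$. Then $R(f)=\frac12\|f-g\|^2$ up to a constant, so $f^\star=\Pi g$, the projection of $g$ onto $\mathcal H_+$. Our hard instances have this form.

## 3. ALGORITHM FORMULATION

All measures below, other than $\mathbb P$ and the mixing measure $\pi$ of Sec. 4, are nonnegative and finitely supported. Write $K\mu=\int\kappa(x,\cdot)\,d\mu(x)$, so that $\langle f,K\mu\rangle=\int f\,d\mu$.

**Relaxed Problems** Draw $n$ samples $(x_i,y_i)$. Let $\hat R$ be the empirical version of $R$, and $\hat f$ its minimizer over $\mathcal H_+$. For finite $S\subset\mathcal X$, let $f_S$ minimize $\hat R$ subject to $f\ge0$ on $S$ only. The optimality conditions give
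$$f_S=-\frac1n\sum_{i=1}^n\ell'(f_S(x_i),y_i)\,\kappa(x_i,\cdot)+K\mu_S,$$
where $\mu_S$ is supported on the zeros of $f_S$ in $S$. Thus $f_S\in\Sigma_{n+|S|}$. With $u=\frac1n\sum_i\kappa(x_i,\cdot)$, we also have
$$f_S\ge-u\ \text{ on }\mathbb R^d,\qquad K\mu_S\le u\ \text{ on }\operatorname{supp}\mu_S. \tag{3}$$

**Exchange Steps** We use the exchange method of semi-infinite programming [11], with tolerances $\theta_j=2^{-j}$:

1. Set $S=\emptyset$.
2. For $j=1,\dots,J$: while some $x\in\mathcal X$ has $f_S(x)<-\theta_j$, insert it into $S$ and recompute $f_S$.
3. Return $f_S$.

Finding such a point is a global search, which we treat as an oracle. Our guarantees concern model order and not running time.

**Barrier** The output can still dip to $-\theta_J$. To remove this, fix a radius $r$ and take an expansion $b$ of small norm with
$$b(x)\ge\min\{k(r),k(\|x\|)\}\quad\text{on }\mathbb R^d. \tag{4}$$
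Lemma 4 constructs it. Put $\bar b=\frac1n\sum_ib(\cdot-x_i)$. Then $\bar b\ge k(r)/n$ within distance $r$ of a sample, and $\bar b\ge u$ elsewhere. By (3), the function $f_S+\bar b$ lies in $\mathcal H_+$ whenever $\theta_J\le k(r)/n$.

## 4. CONVERGENCE AND COMPLEXITY ANALYSIS

We work under the following conditions.

**A1.** The loss $\ell(\cdot,y)$ is convex and differentiable, with $|\ell'|\le1$ and $\ell(0,y)=0$.

**A2.** The exponent $\psi$ is an unbounded Bernstein function with $\psi(0+)=\psi(0)=0$.

**A3.** The domain $\mathcal X\subseteq\mathbb R^d$ is closed and contains $[-1,1]^d$.

**A1** is the bounded-gradient condition of [1], together with a normalization. Under **A2**, both $\phi$ and $\sqrt\phi$ are Laplace transforms of probability measures [17]. Hence $\kappa$ and $\sqrt\kappa$ are positive definite in every dimension, and we may write $\phi(s)=\int e^{-\sigma s}\pi(d\sigma)$. The cube in **A3** is needed only for the lower bounds. Throughout, $L=\log(1/\epsilon)$.

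**Theorem 1.** *Under **A1** and **A3**, let $\kappa(x,x')=\exp(-\|x-x'\|^2/2)$. There is a universal constant $C$ such that the following hold.*

*(a) For all $d\ge1$ and $\epsilon\in(0,1]$, the algorithm with a barrier and suitable $n,J,r$ returns $f\in\Sigma_M\cap\mathcal H_+$ with $\mathbb E\|f-f^\star\|^2\le\epsilon^2$ and*
$$\log M\le2\sqrt{d\log(8/\epsilon)}+C\log(8/\epsilon).$$

*(b) If $d\ge2$ and $C\log d\le L\le d/C$, there is a problem (1) with at most $7d$ distinct inputs, all in the unit ball, for which every $f\in\Sigma_M$ with $\|f-f^\star\|\le\epsilon$ has*
$$\log M\ge2\sqrt{dL}\,\Big(1-C\sqrt{(\log d)/L}-C\sqrt{L/d}\Big).$$

*In particular, if $L/\log d\to\infty$ and $L/d\to0$, then*
$$\log M(d,\epsilon)\sim\log M_+(d,\epsilon)\sim2\sqrt{d\log(1/\epsilon)}. \tag{5}$$

The exponent in (5) is of the order of the square root of the covering exponent $d\log(1/\epsilon)$. Part (b) applies to every method whose output is an expansion. This includes Gaussian PSD models with kernel $\sqrt\kappa$ [8], since such a model with $m$ base points lies in $\Sigma_{m^2}$. It does not apply to nonlinear links such as the exponential in [1].

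Taking $d=\lfloor N/7\rfloor$ and $L$ a large multiple of $\log N$ gives the following.

**Corollary 2.** *For the Gaussian kernel there are constants $c,C>0$ such that, for all large $N$, some problem (1) with at most $N$ distinct inputs has this property: every expansion within $N^{-C}$ of $f^\star$ has at least $\exp(c\sqrt{N\log N})$ centers. By strong convexity, the same holds for every nonnegative expansion with excess risk at most $N^{-2C}/2$.*

The linear loss is not essential here. The hard instance is $f^\star=\Pi g$ with $g=\sum_iw_i\kappa(v_i,\cdot)$, and its construction gives $f^\star(v_i)\geq g(v_i)>0$. Consider
$$\sum_{w_i<0}|w_i|f(v_i)-\sum_{w_i>0}w_if^\star(v_i)\log f(v_i)+\tfrac12\|f\|^2 .$$
This is a penalized Poisson likelihood with weighted events and a quadrature for the integral. Its gradient at $f^\star$ is $f^\star-g$, so it has the same minimizer over $\mathcal H_+$.

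**Dimension-Free Complexity** Kernels with heavier tails behave very differently.

**Theorem 3.** *Under **A1**–**A3**, suppose $\psi(s)\sim c\,s^{\alpha/2}$ as $s\to\infty$, with $c>0$ and $0<\alpha<2$. Put*
$$p=\frac{2\cdot2^{\alpha/2}}{2-2^{\alpha/2}}.$$
*For every $\chi>0$ and all $\epsilon$ below a threshold depending only on $\psi$ and $\chi$:*

*(a) in every dimension, the algorithm with suitable $n,J$ returns $f_S$ with $\mathbb E\|f_S-f^\star\|^2\le\epsilon^2$ and at most $\epsilon^{-p-\chi}$ centers;*

*(b) $M(d,\epsilon)\ge\epsilon^{-p+\chi}$ whenever $d\ge\epsilon^{-3}$;*

*(c) for a Matérn kernel, $p=2+2\sqrt2$, and with a barrier the algorithm attains $M_+(d,\epsilon)\le\epsilon^{-8}$ in every dimension.*

The exponent $p$ tends to Maurey's value 2 as $\alpha\to0$ and diverges as $\alpha\to2$. For Matérn kernels it does not depend on the smoothness $\nu$.

Both theorems come from one quantity of potential theory [13], the capacity of a ball:
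$$\operatorname{cap}(r)=\sup\{\|K\mu\|^{-2}:\mu\text{ a probability measure on }\{\|x\|\le r\}\}.$$
Informally, constraints at distance $r$ from the data can move the solution by $k(r)\sqrt{\operatorname{cap}(r)}$ and can call for $\operatorname{cap}(r)$ centers. The model order is the capacity at the radius where the first quantity falls to $\epsilon$. The lower bounds realize this by making $g$ negative only near the points of an error-correcting code at that radius.

The count of exchange steps by increase of the objective is standard; see, e.g., [12]. Low-rank approximation has been used to bound the order of Gaussian mixtures [14], and related lower bounds for superpositions of coherent states appear in [15]. Our code comes from pairwise independent hashing [16].

## 5. CONCLUSION

For regularized Lipschitz risks, we found the worst-case number of centers needed to approximate a nonnegative RKHS minimizer. It is superpolynomial in $d$ and $1/\epsilon$ for the Gaussian kernel, with the exact leading exponent (5) in the stated range. For Matérn kernels it is a power of $1/\epsilon$, uniformly in the dimension. Two exponents remain open. For exactly nonnegative Matérn expansions the exponent lies between $2+2\sqrt2$ and 8. For the Gaussian kernel we have not determined the sharp behavior when $\log(1/\epsilon)=o(\log d)$.

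## APPENDIX A. UPPER BOUNDS

We use throughout that $|f(x)|\le\|f\|$, and that restricting a measure $\mu$ lowers $K\mu$ pointwise.

**Lemma 1.** *Let $F$ be continuous, differentiable and 1-strongly convex on $\mathcal H$. Let $f_S$ minimize $F$ subject to $f\ge0$ on a finite set $S\subset\mathcal X$. Then $\nabla F(f_S)=K\mu_S$ for a measure $\mu_S$ on the zeros of $f_S$ in $S$, and*
$$F(f)\ge F(f_S)+\int f\,d\mu_S+\tfrac12\|f-f_S\|^2\qquad\text{for all }f\in\mathcal H. \tag{6}$$
*If $S_1\subset S_2\subset\cdots$ have dense union in $\mathcal X$, then $f_{S_m}$ converges to the minimizer of $F$ over $\mathcal H_+$.*

*Proof.* The first claim is the KKT condition for finitely many linear constraints, and (6) follows from strong convexity. The values $F(f_{S_m})$ increase and are at most $\min_{\mathcal H_+}F$. So (6) shows that $f_{S_m}$ is Cauchy. The limit is continuous, nonnegative on a dense set, and has value at most the minimum. ∎

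Call $\mu$ *admissible* if $K\mu\le u$ on its support, and set
$$\Delta(\theta)=\sup_{\mu\text{ admissible}}\int\min\{\theta,u\}\,d\mu.$$

**Lemma 2.** *We have $\mathbb E\|\hat f-f^\star\|^2\le1/n$. The algorithm terminates with $\|f_S-\hat f\|^2\le\Delta(\theta_J)$ and*
$$|S|\le\min\Big\{\theta_J^{-2},\ \sum_{j=1}^J2\Delta(\theta_{j-1})\,\theta_j^{-2}\Big\}.$$

*Proof.* The variational inequalities for $\hat f$ and $f^\star$, with strong monotonicity of $\nabla\hat R$, give $\|\hat f-f^\star\|\le\|\nabla\hat R(f^\star)-\nabla R(f^\star)\|$. The vector on the right is a centered average of $n$ independent vectors of norm at most one. This proves the first claim.

Suppose $f_S\ge-\theta$ on $\mathcal X$. By (3), $f_S\ge-\min\{\theta,u\}$ there, and $\mu_T$ is admissible for every finite $T$. Apply (6) at $T$ with $f=f_S$, and let $T$ increase to a dense set:
$$\hat R(\hat f)-\hat R(f_S)+\tfrac12\|f_S-\hat f\|^2\le\Delta(\theta). \tag{7}$$
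Applying (6) at $S$ with $f=\hat f$ gives $\hat R(\hat f)-\hat R(f_S)\ge\frac12\|f_S-\hat f\|^2$. Hence $\|f_S-\hat f\|^2\le\Delta(\theta)$.

By (6), inserting $x$ raises $\hat R(f_S)$ by at least $f_S(x)^2/2$. All these values lie in $[-\frac12,0]$, so $|S|\le\theta_J^{-2}$. Phase $j$ begins with $f_S\ge-\theta_{j-1}$; for $j=1$ this follows from $u\le1$. By (7), the total increase during that phase is at most $\Delta(\theta_{j-1})$. ∎

Two independent points from a distribution on a ball of radius $r$ have mean squared distance at most $2r^2$. Since $\phi$ is convex and decreasing, Jensen's inequality gives, in every dimension,
$$\operatorname{cap}(r)\le1/\phi(2r^2). \tag{8}$$

**Lemma 3.** *Suppose $\phi(2s)\ge c_0\phi(s)^\gamma$ for all $s\ge0$, where $1<\gamma<2$ and $c_0>0$. Then $\Delta(\theta)\le C\theta^{2-\gamma}$ for $\theta\le1$, with $C$ depending only on $c_0$ and $\gamma$.*

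*Proof.* Let $\mu$ be admissible and let $\mu'$ be its restriction to $\{u\le\theta\}$. Put $I(\theta)=\int u\,d\mu'$. On the support of $\mu'$ we have $K\mu'\le u\le\theta$, so $\|K\mu'\|^2\le I(\theta)$.

Fix a point $v$. Let $m_j$ be the $\mu'$-mass of the ball $\{x:\kappa(v,x)\ge2^{-j}\}$, and $\mu'_j$ the restriction of $\mu'$ to that ball. By (8),
$$c_0\,2^{-\gamma j}m_j^2\le\|K\mu_j'\|^2\le\min\{\theta m_j,\ I(\theta)\}.$$
Thus $m_j\le\theta2^{\gamma j}/c_0$ and $m_j\le2^{\gamma j/2}\sqrt{I(\theta)/c_0}$. Use the first bound when $2^j\le1/\theta$ and the second otherwise. Summing the two geometric series gives
$$K\mu'(v)\le\sum_{j\ge1}2^{1-j}m_j\le C\theta^{2-\gamma}+C\theta^{1-\gamma/2}\sqrt{I(\theta)}.$$
Now $I(\theta)=\frac1n\sum_iK\mu'(x_i)$, so $I(\theta)$ is also bounded by the right side. Solving this inequality gives $I(\theta)\le C\theta^{2-\gamma}$. Because $u\le1$, the same bound holds for $\theta>1$.

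Finally, $\min\{\theta,u\}\le\sum_{i\ge0}2^{1-i}u\,\mathbf 1\{u\le2^i\theta\}$. Integrating gives $\sum_i2^{1-i}I(2^i\theta)\le C\theta^{2-\gamma}$, since $2-\gamma<1$. ∎

**Proof of Theorem 3(a).** Since $\psi(2s)/\psi(s)\to2^{\alpha/2}$, Lemma 3 applies for every $\gamma\in(2^{\alpha/2},2)$. Take $n=\lceil4\epsilon^{-2}\rceil$, and take $\theta_J\asymp\epsilon^{2/(2-\gamma)}$ with $\Delta(\theta_J)\le\epsilon^2/4$. By Lemma 2 the root mean square error is at most $\epsilon$, and
$$|S|\le C\theta_J^{-\gamma}\le C\epsilon^{-2\gamma/(2-\gamma)}.$$
Let $\gamma$ decrease to $2^{\alpha/2}$, and note that $p>2$. ∎

**Lemma 4.** *Let $A_r=1$ for the Gaussian kernel, and $A_r=C_\nu(1+r)^{|\nu-1/2|}$ with a suitable $C_\nu\geq1$ for a Matérn kernel. For every $r>0$ there is an expansion $b$ satisfying (4), with at most $8\operatorname{cap}(r)$ centers and*
$$\|b\|\le2A_r\,k(r)\sqrt{\operatorname{cap}(r)}.$$
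*Moreover, $\Delta(\theta)\le\|b\|^2+\theta n/k(r)$.*

*Proof.* For a finite subset $T$ of the ball $\{\|x\|\le r\}$, let $h_T$ have least norm subject to $h_T\ge1$ on $T$. Then $h_T=K\mu$ with $h_T=1$ on $\operatorname{supp}\mu$. So the mass $m$ of $\mu$ satisfies $m=\|h_T\|^2\ge m^2/\operatorname{cap}(r)$, which gives $\|h_T\|^2\le\operatorname{cap}(r)$.

Start from $T=\emptyset$ and repeatedly insert a point of the ball where $h_T<\frac12$. Each insertion raises $\|h_T\|^2$ by at least $\frac14$. After at most $4\operatorname{cap}(r)$ insertions, $h_T\ge\frac12$ on the ball. Set
$$b(x)=A_r\,k(r)\big(h_T(x)+h_T(-x)\big).$$
It has the stated size and norm, and $b\ge A_rk(r)$ on the ball. It remains to check (4) outside the ball.

For the Gaussian kernel, $b(x)/k(\|x\|)$ is a nonnegative combination of functions $\cosh\langle v,x\rangle$. It is therefore nondecreasing along rays, and it is at least one at radius $r$.

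For a Matérn kernel, let $e$ be a unit vector and $\|v\|\le r\le s$. By (2),
$$\frac{k(\|se-v\|)}{k(s)}\asymp\Big(\frac{1+\|se-v\|}{1+s}\Big)^{\nu-1/2}e^{\,s-\|se-v\|}.$$
The exponential is nondecreasing in $s$, by the triangle inequality. The fraction in parentheses lies in $[1/(1+r),2]$. So the ratio at $s$ is at least $A_r^{-1}$ times the ratio at $r$. Summing over the centers of $b$ gives $b(se)\ge k(s)$.

For the last claim, let $\mu$ be admissible and let $\Omega$ be the set within distance $r$ of a sample. From $\|K\mu\|^2\le\int u\,d\mu\le\|K\mu\|$ we get $\int u\,d\mu\le1$. Since $u\ge k(r)/n$ on $\Omega$, it follows that $\mu(\Omega)\le n/k(r)$. The restriction $\mu'$ of $\mu$ to the complement of $\Omega$ satisfies
$$\|K\mu'\|^2\le\int u\,d\mu'\le\int\bar b\,d\mu'\le\|b\|\,\|K\mu'\|.$$
Hence $\int u\,d\mu'\le\|b\|^2$. Adding the two parts proves the claim. ∎

**Proof of Theorem 1(a).** For $\xi\sim\mathcal N(0,\tau I_d)$ with $0<\tau<1$, the function
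$$h(x)=\mathbb E\big[e^{\|\xi\|^2/2}\kappa(\xi,x)\big]=e^{-(1-\tau)\|x\|^2/2}$$
lies in $\mathcal H$. With $\xi'$ an independent copy, $\|h\|^2=\mathbb Ee^{\langle\xi,\xi'\rangle}=(1-\tau^2)^{-d/2}$. A probability measure $\mu$ on the ball of radius $r$ has $e^{-(1-\tau)r^2/2}\le\int h\,d\mu\le\|h\|\|K\mu\|$. For $\tau\le\frac12$ this gives
$$k(r)^2\operatorname{cap}(r)\le\exp\{-\tau r^2+\tfrac d2(\tau^2+\tau^4)\}.$$
Put $L'=\log(8/\epsilon)$ and choose
$$\tau=\min\{2\sqrt{L'/d},\tfrac12\},\qquad r^2=2L'/\tau+\tfrac d2(\tau+\tau^3).$$
Then $r^2\le2\sqrt{dL'}+9L'$ and $k(r)^2\operatorname{cap}(r)\le e^{-2L'}$. In particular $\|b\|\le\epsilon/4$.

Take $n=\lceil16\epsilon^{-2}\rceil$, and let $\theta_J$ be the largest power of two not exceeding $\epsilon^2k(r)/(16n)$. Lemma 4 gives $\Delta(\theta_J)\le\epsilon^2/8$. So $f_S+\bar b\in\mathcal H_+$ has root mean square error at most $\epsilon/4+\epsilon/\sqrt8+\epsilon/4<\epsilon$. Its number of centers is at most
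$$n+\theta_J^{-2}+8n\operatorname{cap}(r)\le C\epsilon^{-8}e^{r^2}.\qquad∎$$

**Proof of Theorem 3(c).** By (2), $\alpha=1$, so $p=2+2\sqrt2$. By (2), (8) and Lemma 4, $\|b\|\le\exp\{-(1-2^{-1/2}-o(1))r\}$. Hence $\|b\|\le\epsilon/4$ for some $r=(2+\sqrt2+o(1))L$.

Take $n=\lceil16\epsilon^{-2}\rceil$, and let $\theta_J$ be the largest power of two not exceeding $k(r)/n$. Then $\theta_J=\epsilon^{4+\sqrt2+o(1)}$. Lemmas 2 and 3, with $\gamma$ decreasing to $\sqrt2$, give
$$\Delta(\theta_J)\le\epsilon^{6-2\sqrt2-o(1)}=o(\epsilon^2),\qquad|S|\le\epsilon^{-2-4\sqrt2-o(1)}.$$
The barrier adds at most $8n\operatorname{cap}(r)\le\epsilon^{-4-2\sqrt2-o(1)}$ centers. Both exponents are below 8. ∎

## APPENDIX B. LOWER BOUNDS

Fix $\delta=10^{-3}$, and fix $\eta_0\in(0,1]$ with $\psi(20\eta_0)\le\delta/2$. Let $r\ge1$ and $\eta=\eta_0/r$. Suppose $x,x'$ lie within $\eta$ of points $z,z'$ of norm at most $2r$. Then the squared distances $\|x-x'\|^2$ and $\|z-z'\|^2$ differ by at most $20\eta_0$. Since $\psi$ is increasing and subadditive,
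$$1-\delta\le\kappa(x,x')/\kappa(z,z')\le1+\delta. \tag{9}$$

### B.1. A negative set that forces many centers

**Lemma 5.** *Let $Z\subset\mathcal X$ be a finite set of points of norm at most $2r$, with*
$$\sum_{z\ne z'}\kappa(z,z')\le\delta|Z|. \tag{10}$$
*Let $g\in\mathcal H$ and $\vartheta>0$. Suppose $g=-\vartheta$ on $Z$, and that every $x$ with $g(x)<0$ lies within $\eta$ of $Z$ and has $g(x)\ge-(1+\delta)\vartheta$. Then every $h\in\Sigma_M$ with $M\le|Z|/2$ satisfies*
$$\|\Pi g-g-h\|\ge\vartheta\sqrt{|Z|}/3.$$

*Proof.* Apply Lemma 1 to $F(f)=\frac12\|f-g\|^2$. It suffices to prove the bound with $\Pi g$ replaced by $f_T=g+K\mu$, for every finite $T\supseteq Z$.

On $\operatorname{supp}\mu$ we have $-g=K\mu>0$. Move each atom of $\mu$ to a point of $Z$ within distance $\eta$, and call the result $\bar\mu=\sum_zm_z\delta_z$. If $m_z>0$, then (9), applied at an atom moved to $z$, gives
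$$m_z\le K\bar\mu(z)\le\tfrac{1+\delta}{1-\delta}\vartheta\le1.003\,\vartheta .$$
For every $z\in Z$, feasibility gives $K\mu(z)\ge\vartheta$, and so $K\bar\mu(z)\ge0.999\,\vartheta$. Summing over $z$ and using (10),
$$\sum_zm_z\ge0.997\,\vartheta|Z|.$$
Also $\|K\bar\mu\|^2=\sum_zm_zK\bar\mu(z)\le1.003^2\vartheta^2|Z|$. Expanding the square and using (9) on each term gives $\|K\mu-K\bar\mu\|^2\le3\delta\|K\bar\mu\|^2$. Thus
$$\|K\mu-K\bar\mu\|\le0.055\,\vartheta\sqrt{|Z|}. \tag{11}$$

Let $\tilde\kappa=\sqrt\kappa$. The map $\kappa(v,\cdot)\mapsto\tilde\kappa(v,\cdot)\otimes\tilde\kappa(v,\cdot)$ extends to an isometry from expansions into Hilbert–Schmidt operators on the RKHS of $\tilde\kappa$. It sends $h$ to an operator of rank at most $M$. It sends $K\bar\mu$ to an operator with the same nonzero eigenvalues as the matrix
$$B=\big[\sqrt{m_zm_{z'}}\,\tilde\kappa(z,z')\big]_{z,z'\in Z}.$$
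By the Eckart–Young theorem, $\|K\bar\mu-h\|$ is at least the Frobenius distance from $B$ to the matrices of rank at most $M$.

By (10), the off-diagonal part of $B$ has norm at most $1.003\,\vartheta\sqrt{\delta|Z|}\le0.032\,\vartheta\sqrt{|Z|}$. The diagonal entries are the $m_z$. After deleting the $M$ largest, the rest sum to at least $0.495\,\vartheta|Z|$, so their Euclidean norm is at least $0.495\,\vartheta\sqrt{|Z|}$. Together with (11), the claim follows from $0.495-0.032-0.055>1/3$. ∎

### B.2. A large code cut out by few equations

Let $d_0\ge2$ and $q\ge1$ be integers, and put $Q=2^q$. Let $1\le r^2\le d_0$ and $a=r/\sqrt{d_0}$. Let $\bar\kappa$ be the mean of $\kappa(z,z')$ over independent uniform $z,z'\in\{\pm a\}^{d_0}$.

**Lemma 6.** *Suppose $Q\bar\kappa\le10^{-6}$ and $D\ge d_0(1+\lceil\log_2d_0\rceil/q)$. Then there are an integer $D'\le D$, numbers $a_1,\dots,a_{D'}\in(0,1]$, and at most $D$ affine functions $l_j$ on $\mathbb R^D$ with $\|\nabla l_j\|\le1$ and $|l_j(0)|\le1$, with the following properties. Let $Z$ be the zero set of*
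$$V(x)=\sum_{i\le D'}(x_i^2-a_i^2)^2+\sum_jl_j(x)^2.$$

*(i) The set $Z\subset[-1,1]^D$ is finite, satisfies (10), and has $|Z|\ge\delta/(16Q\bar\kappa)$.*

*(ii) All points of $Z$ have the same squared norm $t\in[r^2,r^2+1]$, and $t-\|x\|^2\le\sqrt{DV(x)}$ for all $x$.*

*(iii) If $V(x)\le(16Qd_0^3)^{-2}$, then $x$ is within $2d_0\sqrt{V(x)}$ of $Z$.*

*Proof.* Let $m$ be the least nonnegative integer with $n_0:=2^{d_0}Q^{-m}\le\delta/(8\bar\kappa)$. Since $\bar\kappa\ge2^{-d_0}$, we have $m\ge1$. Thus $n_0>\delta/(8Q\bar\kappa)\ge125$, and so $m\le d_0/q$.

Choose an $m\times d_0$ matrix $\mathbf A$ and a vector $\mathbf b$ with independent uniform entries in $\{0,\dots,Q-1\}$. Let
$$\mathcal C=\{\mathbf c\in\{0,1\}^{d_0}:\mathbf A\mathbf c\equiv\mathbf b\pmod Q\},$$
and identify $\mathbf c$ with the point $a(2\mathbf c-\mathbf 1)$. The events $\mathbf c\in\mathcal C$ have probability $Q^{-m}$. They are pairwise independent, because the difference of two distinct words has an entry $\pm1$. By Chebyshev's inequality, $|\mathcal C|\ge n_0/2$ with probability above $1/2$. The sum of $\kappa$ over ordered pairs of distinct codewords has mean at most $n_0^2\bar\kappa$, so it is at most $4n_0^2\bar\kappa$ with probability at least $3/4$. Fix $\mathbf A,\mathbf b$ for which both hold. The sum is then at most $\delta|\mathcal C|$.

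A word $\mathbf c$ is in $\mathcal C$ exactly when there are bits $c'_{jh}$, necessarily unique, with
$$(\mathbf A\mathbf c-\mathbf b)_j-Q\sum_{0\le h<\lceil\log_2d_0\rceil}2^hc'_{jh}=0,\qquad j=1,\dots,m. \tag{12}$$
Encode $\mathbf c$ in the first $d_0$ coordinates, with $a_i=a$. Encode the extra bits in the next $m\lceil\log_2d_0\rceil$ coordinates, with $a_i=1/(2d_0)$. Each bit corresponds to $(1+x_i/a_i)/2$, and $D'$ is the total number of coordinates used.

The left sides of (12) become affine functions of $x$ whose coefficients have absolute sum at most $\Lambda=5Qd_0^2$. Divide them by $\Lambda$ to define $l_1,\dots,l_m$. Add the functions $x_i$, $i>D'$, as further $l_j$.

Now $Z$ is in bijection with $\mathcal C$. The extra coordinates only increase distances, which proves (i). They add at most one to the squared norm, and Cauchy–Schwarz gives the inequality in (ii).

For (iii), let $z$ be the nearest point to $x$ with $z_i=\pm a_i$ for $i\le D'$ and $z_i=0$ otherwise. Since $|x_i^2-a_i^2|\ge a_i|x_i-z_i|$ and $a_i\ge1/(2d_0)$, we have $\|x-z\|\le2d_0\sqrt V$. So $|l_j(z)|\le3d_0\sqrt V<1/\Lambda$. Since $\Lambda l_j(z)$ is an integer, it vanishes, and $z\in Z$. ∎

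To express $V$ through kernels, define for $\sigma\ge0$
$$G_\sigma(x)=4\sum_{i\le D'}(\cosh\sigma x_i-\cosh\sigma a_i)^2+\sum_j\big(2\cosh\sigma l_j(x)-2\big).$$
This function vanishes on $Z$. The power series of $\cosh$ gives
$$G_\sigma(x)\ge\sigma^4\sum_{i\le D'}(x_i^2-a_i^2)^2+\sigma^2\sum_jl_j(x)^2. \tag{13}$$
Expanding in exponentials,
$$G_\sigma(x)=\sum_jc_j\exp\{\sigma(2\langle v_j,x\rangle+\beta_j)\}, \tag{14}$$
where $c_j,v_j,\beta_j$ do not depend on $\sigma$. Here $\sum_j|c_j|\le20D$, $\|v_j\|\le1$ and $|\beta_j|\le2$. The $v_j$ take at most $7D$ distinct values, one of which is $0$.

### B.3. Proof of Theorem 1(b)

Take $D=d$ and
$$q=\lceil\sqrt{L\log d}\,\rceil,\qquad d_0=\Big\lfloor\frac{d}{1+\lceil\log_2d\rceil/q}\Big\rfloor,\qquad L_0=L-3\log Q-8\log d,$$
and put $r^2=2\sqrt{d_0L_0}$. Both $d_0/d$ and $L_0/L$ equal $1-O(\sqrt{(\log d)/L})$. For $C$ large, $d$ is large and $9\le r^2\le d_0$. Moreover,
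$$\bar\kappa=e^{-r^2}\cosh(a^2)^{d_0}\le e^{-r^2+r^4/(2d_0)}=e^{-r^2+2L_0}.$$
Thus $Q\bar\kappa\le10^{-6}$, and Lemma 6 gives a set $Z$ with
$$|Z|\ge\frac{\delta}{16Q}\,e^{r^2-2L_0}. \tag{15}$$

Let $\zeta=c_1Q^{-2}d_0^{-6}$, with $c_1$ a small universal constant, and define
$$g(x)=\frac{e^{-\|x\|^2/2}}{101d}\big(G_{1/2}(x)-\zeta\big).$$
Each term of (14) contributes a multiple of $\kappa(v_j,\cdot)$, because
$$e^{-\|x\|^2/2}e^{\langle v,x\rangle+\beta/2}=e^{(\|v\|^2+\beta)/2}\kappa(v,x).$$
So $g$ has at most $7d$ centers, all in the unit ball, and its weights have absolute sum at most one. By Remark 1, $\Pi g$ solves a problem (1).

On $Z$ we have $g=-\vartheta$, where $\vartheta=\zeta e^{-t/2}/(101d)$. If $g(x)\le0$, then (13) gives $V(x)\le16\zeta$. For $c_1$ small, Lemma 6(iii) places $x$ within $\eta$ of $Z$. Then (9), with $x'=z'=0$, gives $g(x)\ge-(1+\delta)\vartheta$. In particular $g>0$ on the unit ball.

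Lemma 5 therefore applies. By (15), for a universal $c_2>0$,
$$\vartheta\sqrt{|Z|}/3\ge c_2\,Q^{-5/2}d^{-7}e^{-L_0}\ge c_2\,d\,\epsilon>\epsilon.$$
If $f\in\Sigma_M$ is within $\epsilon$ of $\Pi g$, then $f-g\in\Sigma_{M+7d}$ is within $\epsilon$ of $\Pi g-g$. Hence $M+7d>|Z|/2$. Taking logarithms in (15) gives the stated bound. ∎

### B.4. Proof of Theorem 3(b)

Here $r\to\infty$, and constants may depend on $\psi$. Put $\gamma=2^{\alpha/2}$ and $\Psi=\psi(r^2)\sim cr^\alpha$. By the monotone density theorem [19, Sec. 1.7], applied twice,
$$\psi'(s)\asymp s^{\alpha/2-1},\qquad|\psi''(s)|\asymp s^{\alpha/2-2}\qquad(s\to\infty). \tag{16}$$

*The code.* Take $d_0=\lceil r^4\rceil$, $q=1$ and $D=d_0(1+\lceil\log_2d_0\rceil)=O(r^5)$. The squared distance between two uniform points of $\{\pm a\}^{d_0}$ has mean $2r^2$. Hoeffding's inequality gives $\bar\kappa\le\phi(2r^2-r)+e^{-r^2/8}$. So Lemma 6 applies, and
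$$|Z|\ge e^{(\gamma-o(1))\Psi}. \tag{17}$$

*The function.* Let $d=D+d'$. Write $x=(x^\circ,x')\in\mathbb R^D\times\mathbb R^{d'}$ and $s=\|x\|^2$, and place $Z$ in $\mathbb R^D\times\{0\}$. Put $\varrho(s)=\phi(s+5)/\phi(s+4)$, $\omega=r^{-100}$ and $\zeta=r^{-150}$. Define
$$F(x)=\int e^{-\sigma(s+4)}G_\sigma(x^\circ)\,\pi(d\sigma)+\omega\big[\phi(s+5)-\varrho(t)\phi(s+4)\big]-\zeta\,\phi(s+4).$$
The middle term will confine the extra coordinates $x'$. By (14), $F$ is a combination of functions
$$h_{v,w}(x)=\phi(\|x-(v,0)\|^2+w),\qquad\|v\|\le1,\quad w\in[1,6],$$
with weights of absolute sum at most $W=20D+3$. Set $g=F/W$.

*Approximation by data.* Let $\xi,\xi'\in\mathbb R^{d'}$ be independent, with independent symmetric entries $\pm\sqrt{w/d'}$. In the RKHS on $\mathbb R^D\times\mathbb R^{d'}\times\mathbb R^{d'}$,
$$\big\|\mathbb E\kappa((v,\xi,0),\cdot)-\mathbb E\kappa((v,0,\xi),\cdot)\big\|^2=2\,\mathbb E\phi(\|\xi-\xi'\|^2)-2\phi(2w)=O(1/d').$$
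Indeed, $\|\xi-\xi'\|^2$ has mean $2w$ and variance $O(1/d')$, while $\phi$ is bounded and is smooth on $[1,\infty)$.

Restriction to the first $d$ coordinates is a contraction of RKHS norms. It turns the second mean into $h_{v,w}$, and the first into an average of kernels centered in $[-1,1]^d$, provided $d'\ge6$. Hence $g\in\mathcal H$, and $g$ is within $O(d'^{-1/2})$ of the absolutely convex hull of such kernels. By Maurey's argument [5], for every $N$ there is $g_N\in\Sigma_N$ as in Remark 1 with
$$\|g-g_N\|\le N^{-1/2}+O(d'^{-1/2}). \tag{18}$$

*The negative set.* We have $\varrho'(s)=\varrho(s)(\psi'(s+4)-\psi'(s+5))$, so $0\le\varrho'\le\psi'(4)$. By (16), for large $r$, $\varrho'\ge t^{-2}$ on $[t,t+1]$. For $s\ge t+1$ it follows that
$$F(x)/\phi(s+4)\ge\omega t^{-2}-\zeta>0.$$

Now let $s\le t+1$. Under the probability measure proportional to $e^{-\sigma(s+4)}\pi(d\sigma)$, the mean of $\sigma$ is $\psi'(s+4)$, which is at least $1/t$ by (16). By (13) and Jensen's inequality, the integral in $F$ is at least $t^{-4}V\phi(s+4)$, where $V=V(x^\circ)$. Lemma 6(ii) gives $t-s\le\sqrt{DV}$. Therefore
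$$\frac{F(x)}{\phi(s+4)}\ \ge\ t^{-4}V-\omega\psi'(4)\sqrt{DV}+\omega t^{-2}(s-t)_+-\zeta\ \ge\ \tfrac12t^{-4}V+\omega t^{-2}(s-t)_+-(1+o(1))\zeta .$$
The last step uses the arithmetic–geometric mean inequality and $\omega^2Dt^4=o(\zeta)$.

So $F(x)<0$ forces $V=O(r^{-142})$ and $(s-t)_+=O(r^{-46})$. By Lemma 6(iii), $x^\circ$ is within $O(r^{-67})$ of $Z$. Also
$$\|x'\|^2\le(s-t)_++\sqrt{DV}=O(r^{-46}).$$
Thus $x$ is within $O(r^{-23})\le\eta$ of $Z$, and $F(x)\ge-(1+o(1))\zeta\phi(t+4)$. On $Z$ we have $F=-\zeta\phi(t+4)$. All these estimates are uniform in $d'$, so Lemma 5 applies to $g$ with
$$\vartheta=\zeta\phi(t+4)/W=e^{-(1+o(1))\Psi}.$$

*Conclusion.* By (17), $\vartheta\sqrt{|Z|}/3\ge e^{-(1-\gamma/2+o(1))\Psi}$. Fix $\chi'\in(0,1)$ with $p(1-\chi')>\max\{2,p-\chi\}$, and choose $r$ so that $(1-\gamma/2)\Psi=(1-\chi')L$. For small $\epsilon$,
$$\vartheta\sqrt{|Z|}/3>2\epsilon,\qquad|Z|\ge\epsilon^{-p(1-\chi')+o(1)}.$$
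Here $D$ is polylogarithmic in $1/\epsilon$. So if $d\ge\epsilon^{-3}$ and $N=\lceil4\epsilon^{-2}\rceil$, then (18) gives $\|g-g_N\|\le\epsilon$.

The function $\Pi g_N$ solves a problem (1). Suppose $f\in\Sigma_M$ is within $\epsilon$ of it. The map $g\mapsto\Pi g-g$ is 1-Lipschitz, as for any projection onto a closed convex set. Hence $f-g_N\in\Sigma_{M+N}$ is within $2\epsilon$ of $\Pi g-g$. Lemma 5 gives $M+N>|Z|/2$, and so $M\ge\epsilon^{-p+\chi}$ for small $\epsilon$. ∎
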